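# WHICH DIFFUSION TIMESCALES CAN AN EMBEDDING PRESERVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion-Aligned Embeddings (DAE) places data in $\mathbb R^d$ so that a walk with kernel-defined rates imitates the walk on the data graph. We determine how early in time this is possible, in the worst case over connected $n$-vertex graphs, for fixed $d$, nonincreasing kernels, and small fixed error in DAE's semigroup norm.

For $d\ge3$ the threshold is $\Theta(n^{2/d})$. One embedding with a tuned Gaussian kernel matches all later times, while some graphs of maximum degree three defeat every embedding and every nonincreasing kernel at a time of this order. The plane is exceptional. Its threshold is $n^{4/3}$ up to logarithmic factors, when the embedding may depend on the target time. The hard graphs admit embeddings with polynomially small Path-KL divergence.

## 1 INTRODUCTION

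A plot of high-dimensional measurements is usually read at several scales. Its viewer asks which cells are neighbors, which populations touch, and how the whole sample is connected. Diffusion puts these questions on one axis, since a random walk explores larger structures as time passes.

DAE (Anonymous) turns this observation into an objective. In that paper's picture, an ant should be unable to tell whether it is walking on the data or on the embedding. The method minimizes the relative entropy rate between the two walks, called the Path-KL divergence, and bounds the distance between their semigroups in terms of it.

We ask what any objective could achieve. Suppose that both the positions and the nonincreasing kernel can be chosen freely. How long must the ant walk before its position can be reproduced, whatever the graph?

| Dimension | Some graph cannot be matched at a time of order | Every connected graph can be matched after a time of order |
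|---|---|---|
| $d=1$ | $n^2/\log^8 n$ | $n^2$ |
| $d=2$ | $n^{4/3}/\log^{10}n$ | $n^{4/3}$, at each prescribed time |
| fixed $d\ge3$ | $n^{2/d}$ | $n^{2/d}$, at all times simultaneously |

We state the lower bounds (§2) and then the matching constructions (§3). Full proofs are in the appendices.

### 1.1 RELATED WORK

The closest impossibility results concern local structure or a particular loss. Snoeck et al. (2025) bound the dimension needed to keep neighbors close and non-neighbors far apart. Li & Mossel (2026) give inputs on which t-SNE has large loss or collapses. Calder et al. (2026) show that a continuum t-SNE energy can lack minimizers. Those results leave open whether an embedding with wrong neighborhoods can have the right diffusion at a later time. Our constructions do exactly that, and our lower bounds allow for it.

Kolmogorov & Barzdin (1967), Gromov & Guth (2012), and Barrett & Hume (2023, with an appendix by Guth and Portnoy) determine the volume needed to wire a graph with thick edges. We use their upper bound and the idea of their sweeping argument. Our lower bound must first recover wires from a semigroup approximation, although points may coincide and jumps may have any length. In the plane, an $N$-vertex expander can be wired in area of order $N^2$ if crossings are free. Reproducing its diffusion turns out to take about $N^3$ points.

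Simulating nonlocal interactions by highly conducting fibers is an idea from homogenization. Camar-Eddine & Seppecher (2002) prove a qualitative universality theorem of this kind in dimensions at least three. There the conductivity is chosen freely, with no budget of points.

## 2 TIMESCALES OF LOW-DIMENSIONAL EMBEDDINGS

### 2.1 FORMAL SETTING

Let $G$ be a connected simple graph on $n$ vertices with Laplacian $L$. The data walk crosses each edge at rate one, so its generator is $Q=-L$ and its stationary law $\pi$ is uniform.

A *monotone embedding* consists of points $y_i\in\mathbb R^d$ and a nonincreasing kernel $K:[0,\infty)\to(0,\infty)$. As in DAE, its generator has rates $\tilde Q_{ij}=K(|y_i-y_j|^2)$ for $i\ne j$. This includes Student-$t$, UMAP and Gaussian kernels with any bandwidth and amplitude. Some restriction on $K$ is necessary: if all distances are distinct, an arbitrary kernel can encode any positive symmetric rates.

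We compare $P_t=e^{tQ}$ and $\tilde P_t=e^{t\tilde Q}$ in DAE's norm,
$$\|A\|=\|A\|_{\infty\to1,\pi}=\max_{\|f\|_\infty\le1}\frac1n\sum_i|(Af)_i|.$$
It is at most the spectral norm $\|A\|_2$. Put
$$\tau_2(n)=n^{4/3},\qquad \tau_d(n)=n^{2/d}\quad(d\ne2).$$

### 2.2 LIMITS ON MULTISCALE PRESERVATION

**Theorem 2.1** (Unmatchable times). *There is an absolute constant $\delta_0>0$ with the following property. Fix $d\ge1$, and let $b_1=8$, $b_2=10$ and $b_d=0$ for $d\ge3$. For all large $n$ there are a connected graph of maximum degree three, with between $n/2$ and $n$ vertices, and a time*
$$t\ge c_d\,\tau_d(n)/(\log n)^{b_d}$$
*at which every monotone embedding in $\mathbb R^d$ has $\|P_t-\tilde P_t\|>\delta_0$. Here $c_d>0$ depends only on $d$.*

The proof is in Appendix B.

**Interpretation.** The graph is an $N$-vertex expander whose edges are subdivided into paths of length about $\ell=n/N$, and the time is $\ell^2$. An accurate embedding must contain a wire with $O(\ell)$ points for most expander edges. Packing these wires forces $N\lesssim n^{1-1/d}$.

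In the plane, a typical wire must also cross about $N$ others. A jump over $k$ wires brings about $k^2$ foreign points within range, and monotonicity makes probability leak to all of them. This limits each wire to about $\sqrt\ell$ crossings. Thus $\ell\gtrsim N^2$, up to logarithms.

**Corollary 2.2** (Small Path-KL). *For $d\ge2$, the graphs in Theorem 2.1 have monotone embeddings in $\mathbb R^d$ with Path-KL divergence $\mathcal E(Q\|\tilde Q)=O_d(n^{-1/d}\log n)$.*

Their exit rates are at most three. Hence Theorem 2.3 of DAE cannot hold with absolute constants, as it is stated. The version in DAE's appendix has mixing-dependent constants and is not contradicted. The corollary also shows that small Path-KL does not imply that *any* accurate monotone embedding in $\mathbb R^d$ exists.

## 3 MATCHING CONSTRUCTIONS

**Theorem 3.1** (Matchable times). *For every $d\ge1$ and $\delta>0$ there is $C$ such that the following holds for every connected graph on $n$ vertices.*

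1. *If $d\ne2$, one embedding in $\mathbb R^d$, with a Gaussian kernel whose amplitude and bandwidth depend on the graph, has $\|P_t-\tilde P_t\|\le\delta$ for all $t\ge C\tau_d(n)$.*
2. *For each $t\ge Cn^{4/3}$, some monotone embedding in $\mathbb R^2$, with a three-valued kernel, has $\|P_t-\tilde P_t\|\le\delta$.*

*Proof sketch.* We group the vertices into blocks and replace the graph by a sparse network on the blocks. A small fraction of the points is then spent on wires that realize this network. In the plane, each block receives a horizontal wire, and each network edge becomes a vertical jump between two piles of points. Appendix C gives the complete proof.

## 4 CONCLUSION

For monotone embeddings of fixed dimension, a change of objective cannot remove the worst-case failure at the times in Theorem 2.1. Theorem 3.1 shows that the exponents are optimal. Its embeddings establish what is possible, and we do not claim that they minimize Path-KL or make useful plots. We leave open the logarithmic gaps for $d\le2$, and whether one planar embedding can serve all $t\ge Cn^{4/3}$.

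## A FROM SEMIGROUPS TO RESOLVENTS

Throughout the appendices, $c,C>0$ depend at most on $d$, and balls are closed. Write $R_t=(I-tQ)^{-1}$ and $\tilde R_t=(I-t\tilde Q)^{-1}$. These symmetric stochastic matrices give the position of each walk at an independent exponential time of mean $t$.

**Lemma A.1.** *For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$, such that if either of $\|P_t-\tilde P_t\|$ and $\|R_t-\tilde R_t\|$ is at most $\delta$, then the other is at most $\varepsilon$.*

*Proof.* We have $R_t=\varphi(P_t)$, where $\varphi(x)=1/(1-\log x)$ extends to a homeomorphism of $[0,1]$. Choose a polynomial $\sum a_kx^k$ within $\varepsilon/3$ of $\varphi$. Symmetric stochastic matrices contract both $\ell^1$ and $\ell^\infty$, so telescoping gives $\|A^k-B^k\|\le k\|A-B\|$ for such matrices. Therefore
$$\|R_t-\tilde R_t\|\le\tfrac{2\varepsilon}3+\|P_t-\tilde P_t\|\sum_k k|a_k|.$$
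For the converse, use $\varphi^{-1}$. ∎

## B PROOFS OF THEOREM 2.1 AND COROLLARY 2.2

### B.1 THE DATA GRAPH

There is an absolute $h>0$ such that, for every large even $N$, some cubic graph $H$ on $N$ vertices has $|\partial T|\ge h|T|$ whenever $|T|\le N/2$ (Bollobás, 1988). Here $\partial T$ is the edge boundary.

Form $G$ by inserting $2m$ vertices into every edge of $H$. For a vertex $a$ of $H$, let $V_a$ consist of $a$ and the nearest $m$ vertices on each of its three paths. These sets partition $G$. Put
$$\ell=|V_a|=3m+1,\qquad n=N\ell,\qquad t=\ell^2,\qquad W_e=V_a\cup V_b\quad(e=ab).$$

**Proposition B.1.** *There are absolute constants $\delta_0,\ell_0>0$ such that, if $\ell\ge\ell_0$ and a monotone embedding of $G$ in $\mathbb R^d$ has $\|P_t-\tilde P_t\|\le\delta_0$, then*
$$N\le\begin{cases}C\log^4n,&d=1,\\ C\sqrt\ell\,\log^7n,&d=2,\\ Cn^{1-1/d},&d\ge3.\end{cases}$$

In proving this we may assume that $N$ is large in terms of $d$. We abbreviate $R=R_t$ and $\tilde R=\tilde R_t$.

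**Lemma B.2.** *There is an absolute $c_0>0$ such that, for $\ell\ge\ell_0$, we have $R(x,y)\ge c_0/\ell$ for all $x,y\in W_e$.*

*Proof.* Fix any vertex $y$. Put $g=R(\cdot,y)$ and $f=(1-\operatorname{dist}_G(\cdot,y)/\ell)_+$. The support of $f$ meets boundedly many subdivided edges, so $f^\top(I+tL)f=O(\ell)$. Cauchy–Schwarz gives
$$1=f(y)^2\le g(y)\,f^\top(I+tL)f,$$
so $g(y)\ge c_1/\ell$ with $c_1$ absolute.

Also $t\,g^\top Lg\le g(y)$, and hence
$$|g(x)-g(y)|^2\le\operatorname{dist}_G(x,y)\,g(y)/\ell^2.$$
Thus $g(x)/g(y)\ge1/2$ within distance $c_1\ell/4$ of $y$. This ratio is the probability of hitting $y$ from $x$ before the exponential clock rings. By the strong Markov property, such probabilities are supermultiplicative along a chain of vertices. Two points of $W_e$ are at distance at most $2\ell$, so a chain of bounded length suffices. ∎

### B.2 EXTRACTING WIRES

Only finitely many values of $K$ are used. We may therefore make $K$ locally constant around the squared distances that occur, and then perturb the points to be distinct without changing any rate. We identify vertices with their positions.

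Put $w_{uv}=t\tilde Q_{uv}$ and $\theta=c_0/400$. For each edge $e$ of $H$, define
$$\phi_e=\tilde R1_{W_e},\qquad U_e=\{\phi_e\ge\theta\},\qquad U_e^+=\{\phi_e\ge\theta/2\}.$$
We have $\sum_u\phi_e(u)=2\ell$ and $\sum_e\phi_e=3$. Consequently,
$$|U_e|\le2\ell/\theta,\qquad\text{each point lies in at most }6/\theta\text{ sets }U_e^+.\tag{1}$$
The resolvent equation gives
$$\sum_{\{u,v\}}w_{uv}(\phi_e(u)-\phi_e(v))^2\le\langle\phi_e,1_{W_e}\rangle\le2\ell.\tag{2}$$
In particular, the leakage rates $\lambda_e(u)=\sum_{x\notin U_e^+}w_{ux}$ satisfy
$$\sum_{u\in U_e}\lambda_e(u)\le8\ell/\theta^2.\tag{3}$$

For a segment $s=uv$ of length $r=|s|$ with $u,v\in U_e$, define

- $\mathcal N(s)=B(u,r)\cup B(v,r)$, which contains every point within $r/2$ of $s$;
- $q(s)$, the number of data points in $\mathcal N(s)\setminus U_e^+$;
- $M(s)$, the number of points of $U_e$ in $B(u,r/2)\cup B(v,r/2)$.

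A segment always carries its index $e$.

**Lemma B.3** (Wires). *If $\delta_0$ is a small enough absolute constant, $H$ has a subgraph $H'$ on at least $7N/8$ vertices in which $|\partial T|\ge h|T|/2$ whenever $|T|\le N/2$. Moreover, there are hubs $z_a\in V_a$ such that each edge $e=ab$ of $H'$ has a polygonal path $\gamma_e$ from $z_a$ to $z_b$, called its wire, whose vertices are distinct points of $U_e$, and which satisfies:*

*(W1) $\sum_{s\in\gamma_e}\sqrt{q(s)}\le C\sqrt\ell\log n$.*

*(W2) $\sum_{s\in\gamma_e}\sqrt{q(s)/M(s)}\le C\log^{3/2}n$.*

*(W3) At most $C\log n$ sets $U_{e'}^+$ contain a vertex of $\gamma_e$.*

*Proof.* **Step 1: most edges are good.** Let $\Phi(u)=(\phi_e(u))_e$. Call $e$ *good* if both
$$\langle1_A,\tilde R1_B\rangle\ge3\theta\ell\quad\text{for all }A,B\subseteq W_e\text{ with }|A|,|B|\ge\ell/10,\tag{4}$$
$$\sum_{\{u,v\}\subseteq U_e}w_{uv}\|\Phi(u)-\Phi(v)\|_2^2\le C_0\ell.\tag{5}$$
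By (1) and (2), the left sides of (5) sum to $O(N\ell)$. For a large absolute $C_0$, at most $hN/32$ edges violate (5).

Suppose $k$ edges violate (4). At least $k/5$ of them form a matching, so their sets $W_e$ are disjoint. Choose witnesses $A_e,B_e$ for these edges. Lemma B.2 gives $\langle1_{A_e},R1_{B_e}\rangle\ge4\theta\ell$. With independent uniform signs $\xi_e$,
$$n\|R-\tilde R\|\ge\mathbb E\Big\langle\sum_e\xi_e1_{A_e},\,(R-\tilde R)\sum_e\xi_e1_{B_e}\Big\rangle\ge k\theta\ell/5.$$
By Lemma A.1, a small absolute $\delta_0$ ensures $k\le hN/32$.

**Step 2: a length with small energy.** Fix a good edge $e$. On pairs in $U_e$, put
$$\rho(uv)=\sqrt{\frac{q(uv)}\ell}+\sqrt{\frac{q(uv)}{M(uv)\log n}}+\|\Phi(u)-\Phi(v)\|_2.$$
We claim that
$$\sum_{\{u,v\}\subseteq U_e}w_{uv}\rho(uv)^2\le C\ell.\tag{6}$$
Monotonicity of $K$ gives
$$w_{uv}\,q(uv)\le\lambda_e(u)+\lambda_e(v).$$
Together with (1) and (3), this handles the first term of $\rho$. Inequality (5) handles the third. For the second, it suffices to show that $\sum_{v\in U_e\setminus\{u\}}1/M(uv)\le C\log n$ for each $u\in U_e$.

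Let $F_j=|U_e\cap B(u,2^j)|$, and consider the points $v$ with $2^j<|u-v|\le2^{j+1}$. Since $M(uv)\ge F_{j-1}$, they contribute at most $F_{j+1}/F_{j-1}-1$. They can also be split into $C$ sets of diameter at most $2^{j-1}$, each contributing at most one. As $\min(C,x-1)\le C'\log x$ for $x\ge1$, the contribution is at most $C'\log(F_{j+1}/F_{j-1})$. The sum over $j$ telescopes, which proves (6).

**Step 3: large sets are close.** Let $d_\rho$ be the shortest-path pseudometric of $\rho$ on $U_e$, and take $A,B$ as in (4). Run the walk with rates $w$ until a mean-one exponential clock rings.

From any start, the probability of visiting the complement of $U_e$ and ending in $B$ is at most $\theta$, by the strong Markov property. These trajectories contribute at most $2\theta\ell$ to (4). So trajectories staying in $U_e$ contribute at least $\theta\ell$.

Let $R^U$ be the resolvent of the walk on $U_e$ with outgoing jumps suppressed. The two walks can be coupled until the first exit, so $\langle1_{A\cap U_e},R^U1_{B\cap U_e}\rangle\ge\theta\ell$. In particular, $A$ and $B$ meet $U_e$. For $f=d_\rho(\cdot,A\cap U_e)$, the inequality $1-(1+x)^{-1}\le x$ gives
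$$\tfrac12\theta\ell\,d_\rho(A\cap U_e,B\cap U_e)^2\le\langle f,(I-R^U)f\rangle\le\sum_{\{u,v\}\subseteq U_e}w_{uv}\rho(uv)^2.$$
By (6), this distance is at most a constant $D>0$. Also $|W_e\cap U_e|>1.9\ell$, since otherwise we could take $A=W_e\setminus U_e$.

**Step 4: one large cluster.** We use ball growing (Awerbuch, 1985). Start with $Y=W_e\cap U_e$. Choose $x\in Y$, and let $Y_j=\{y\in Y:d_\rho(x,y)\le jD\}$. Take the least $j\ge0$ with $|Y_{j+1}|\le1.05|Y_j|$, so that $j=O(\log n)$. Keep $Y_j$ as a cluster, delete $Y_{j+1}$ from $Y$, and repeat.

The clusters cover more than $1.8\ell$ points and are more than $D$ apart. If all had at most $1.7\ell$ points, we could divide them into two groups of at least $\ell/10$ points each, contrary to Step 3. So some cluster $Z_e$ has more than $1.7\ell$ points, and its diameter is at most $C\log n$.

For each good edge $e$ at $a$, we have $|V_a\setminus Z_e|<0.3\ell$. We can therefore choose $z_a\in V_a$ in all of these at most three clusters. Let $\gamma_e$ be a $\rho$-shortest path between its hubs, without repeated vertices. Its $\rho$-length is at most $C\log n$, which gives (W1) and (W2).

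Its length under $\Phi$ is also at most $C\log n$. So we can mark $C\log n$ of its vertices such that every vertex is within $\Phi$-distance $\theta/4$ of a marked one. Each marked vertex has at most $12/\theta$ coordinates of size at least $\theta/4$. This gives (W3).

**Step 5: standard expander pruning.** At most $hN/16$ edges are bad. Let $S$ be a largest vertex set of size at most $N/2$ with at most $h|S|/2$ good boundary edges. Expansion gives $|S|\le N/8$. Obtain $H'$ by deleting $S$ and the bad edges.

For nonempty $T$ in $H'$ with $|T|\le N/4$, maximality applied to $S\cup T$ gives the required expansion. A set with $N/4<|T|\le N/2$ loses at most $hN/16+h|S|/2\le h|T|/2$ boundary edges. ∎

### B.3 WIRES TAKE UP ROOM

Call a wire segment *$\Lambda$-pure* if $q(s)\le\Lambda M(s)$. By (W2), all segments are $\Lambda_0$-pure for $\Lambda_0=C\log^3n$. All but $C\log^{3/2}n$ segments of each wire are $1$-pure.

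**Lemma B.4** (Bounded overlap).

*(a) For $\Lambda\ge1$ and any ball of radius $\sigma$, at most $C\Lambda$ wires have a $\Lambda$-pure segment of length in $(\sigma,2\sigma]$ meeting the ball.*

*(b) For any $z\in\mathbb R^d$, at most $C\log^4n$ wires have a segment $s$ with $\operatorname{dist}(z,s)\le|s|/4$.*

*Proof.* (a) Partition space into cubes of diameter $\sigma/2$. Let $s=uv\in\gamma_e$ be such a segment. The cubes meeting $B(u,|s|/2)\cup B(v,|s|/2)$ lie in $\mathcal N(s)$. Together they hold at least $M(s)$ points of $U_e^+$ and at most $\Lambda M(s)$ other points. So in some nonempty cube, $U_e^+$ holds at least a fraction $1/(1+\Lambda)$ of the points.

Only $C$ cubes can occur in this way. By (1), each serves at most $6(1+\Lambda)/\theta$ wires.

(b) Let $F_j$ count the data points in $B(z,2^j)$. If $s\in\gamma_e$ is such a segment and $2^j<|s|\le2^{j+1}$, then
$$B(z,2^{j-2})\subseteq\mathcal N(s)\subseteq B(z,2^{j+3}).$$
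Only $O(\log n)$ integers $j$ have $F_{j+3}>2F_{j-2}$. By (a), each accounts for at most $C\Lambda_0$ wires.

For any other $j$, purity shows that $U_e^+$ contains at least $F_{j+3}/(2+2\Lambda_0)$ points of $B(z,2^{j+3})$. Rank the data points by distance from $z$. Then
$$\sum_{x\in U_e^+}\frac1{\operatorname{rank}(x)}\ge\frac1{2+2\Lambda_0}.$$
By (1), the left side summed over all $e$ is $O(\log n)$. So these scales also account for at most $C\Lambda_0\log n$ wires. ∎

**Lemma B.5** (Sweeping). *Let $d\ge2$, let $B$ be a ball of radius $r$, and let $f:\mathbb R^d\to\mathbb R$ be 1-Lipschitz. Take a family of wire segments meeting $B$, and let $S_e$ be the union of those from $\gamma_e$. Among the members of length at most $r/4$, suppose $p_1$ are $1$-pure and $p_2$ are not. Then*
$$\sum_e\operatorname{Leb}f(B\cap S_e)\le Cr\big(\log^4n+p_1^{1-1/d}+p_2^{1-1/d}\log^{3/d}n\big).$$

*Proof.* At most $C\log^4n$ wires have a member longer than $r/4$. This follows from Lemma B.4(a) for lengths up to $4r$, and from Lemma B.4(b) at the center of $B$ for greater lengths. Each such wire contributes at most $2r$.

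Now consider $p\ge1$ shorter members, all $\Lambda$-pure, and put $\sigma_0=r(\Lambda/p)^{1/d}$. Those of length at most $\sigma_0$ contribute at most $p\sigma_0$.

For $\sigma=2^j\sigma_0<r$ with $j\ge0$, cover $B$ by $C(r/\sigma)^d$ balls of radius $\sigma$. Each ball meets members of length in $(\sigma,2\sigma]$ from at most $C\Lambda$ wires. For one wire, these members lie in a ball of radius $3\sigma$ and contribute at most $6\sigma$. Summing over $j$, the total is at most
$$p\sigma_0+C\Lambda r^d\sigma_0^{1-d}\le Cr\Lambda^{1/d}p^{1-1/d}.$$
Apply this with $\Lambda=1$ and with $\Lambda=\Lambda_0$. ∎

### B.4 PROOF OF PROPOSITION B.1

**Dimension one.** A point with exactly $\lfloor N/4\rfloor$ hubs to its left lies on at least $cN$ wires, by expansion. Apply Lemma B.4(b).

**Dimensions at least three.** We use the smallest-ball device of Har-Peled (2011). Let $B(z,r/2)$ be a smallest ball containing at least $k=\lceil N/(2\cdot9^d)\rceil$ hubs of $H'$. The ball $B=B(z,r)$ is covered by $9^d$ balls of radius $r/4$. It therefore contains at most $9^d(k-1)\le N/2$ hubs.

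By expansion, every sphere about $z$ with radius in $[r/2,r]$ meets at least $hk/2$ wires. Apply Lemma B.5 to $f=|\cdot-z|$ and all segments meeting $B$. We have $p_1\le Cn$ by (1), and $p_2\le CN\log^{3/2}n$. Hence
$$N\le C\big(\log^4n+n^{1-1/d}+N^{1-1/d}\log^3n\big).$$
If the last term is the largest, then $N\le C\log^{3d}n$. In every case, $N\le Cn^{1-1/d}$.

**The plane: many pairs of wires meet.** Let $X$ be the number of intersecting pairs of wires. Within each wire choose a simple arc with the same endpoints.

We use Theorem 1 of Matoušek (2014). It states that if an intersection graph of plane arcs has $x\ge2$ edges, its vertices can be partitioned into $\mathcal A,\mathcal B,\Sigma$, with $|\Sigma|=O(\sqrt x\log x)$, no edges between $\mathcal A$ and $\mathcal B$, and at most two thirds of the vertices in each of $\mathcal A$ and $\mathcal B$.

Here the vertices are the edges of $H'$, of which there are at least $cN$. Either $\Sigma$ contains a sixth of them, or both $\mathcal A$ and $\mathcal B$ do. In the second case, the endpoints of $\mathcal A$ and those of $\mathcal B$ form disjoint sets of size at least $cN$, because arcs sharing a hub intersect. Every boundary edge of the smaller set belongs to $\Sigma$. In both cases $|\Sigma|\ge cN$, and so
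$$X\ge cN^2/\log^2n.\tag{7}$$

**The plane: few pairs of wires can meet.** For each intersecting pair, choose intersecting segments $s\in\gamma_e$ and $s'\in\gamma_{e'}$, named so that $|s'|\le|s|$. We first discard two kinds of pairs.

- Pairs for which $\gamma_{e'}$ has a vertex in $U_e^+$. By (W3), there are at most $CN\log n$.
- Pairs for which the first vertex of $\gamma_{e'}$ is within $|s|/4$ of $s$. By Lemma B.4(b), there are at most $CN\log^4n$.

Fix $s\in\gamma_e$ of length $r$, and suppose that $k\ge1$ remaining pairs chose it as their longer segment. Each corresponding $s'$ has an endpoint within $r/2$ of $s$, and that endpoint is outside $U_e^+$. Thus $q(s)\ge1$.

Put $f=\operatorname{dist}(\cdot,s)$. On each of the $k$ other wires, $f$ takes every value in $[0,r/4]$. Consider their segments that meet $\{f\le r/4\}$. Those of length at most $r/4$ have both endpoints in $\mathcal N(s)\setminus U_e^+$, so by (1) there are at most $Cq(s)$ of them. Lemma B.5, applied to the ball of radius $r$ about the midpoint of $s$, gives
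$$k\le C\sqrt{q(s)}\,\log^4n.$$

Summing with (W1) yields $X\le CN\sqrt\ell\log^5n$. Together with (7), this gives $N\le C\sqrt\ell\log^7n$. ∎

### B.5 CHOICE OF PARAMETERS

*Proof of Theorem 2.1.* Given a large $n$, choose $\ell\equiv1\pmod3$ within $3$ of
$$c\,n/\log^4n\quad(d=1),\qquad n^{2/3}/\log^5n\quad(d=2),\qquad c\,n^{1/d}\quad(d\ge3),$$
with $c$ small. Let $N$ be the largest even integer at most $n/\ell$. The resulting graph has between $n/2$ and $n$ vertices and violates the conclusion of Proposition B.1. Take $t=\ell^2$. ∎

*Proof of Corollary 2.2.* Write $n=N\ell$. Deleting the $3N$ edges of $G$ at its degree-three vertices leaves disjoint paths and isolated vertices. Lay these out on a line, with unit spacing inside each path and gaps of two between components. Take $K=1$ on $[0,1]$ and $K=n^{-2}$ beyond. Then
$$\mathcal E(Q\|\tilde Q)=\frac1n\sum_{i\ne j}\Big(Q_{ij}\log\frac{Q_{ij}}{\tilde Q_{ij}}-Q_{ij}+\tilde Q_{ij}\Big)\le\frac{12N\log n+1}n\le\frac{13\log n}\ell.$$
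For $d\ge2$ we have $\ell\ge cn^{1/d}$. ∎

## C PROOF OF THEOREM 3.1

Let $\eta>0$ be small in terms of $d$. Put
$$\ell=n\quad(d=1),\qquad\ell=\lceil\eta^{-3}n^{2/3}\rceil\quad(d=2),\qquad\ell=\lceil\eta^{-3}n^{1/d}\rceil\quad(d\ge3).$$
By Lemma A.1, it suffices to achieve $\|R_t-\tilde R_t\|\le C\eta$ for $t\ge25\ell^2/\eta^4$, simultaneously if $d\ne2$.

If $n<2\ell$, put all points at the origin and take $K(x)=e^{-x}$. Both spectral gaps are at least $n^{-2}$, so both resolvents are within $\eta$ of the averaging matrix. We may therefore assume that $d\ge2$ and $N=\lfloor n/\ell\rfloor\ge2$.

### C.1 A SPARSE NETWORK OF BLOCKS

For a surjective labeling $\chi:V\to[N]$, let $J$ be its $n\times N$ indicator matrix and let $D=J^\top J$. For nonnegative edge weights $\omega$ on $[N]$ with Laplacian $L_\omega$, put
$$R_t(\chi,\omega)=J(D+tL_\omega)^{-1}J^\top.$$

**Lemma C.1** (Coarsening). *For $s\ge25\ell^2/\eta^2$ there are a labeling $\chi$ and a connected network $\omega$, with $E\le CN/\eta^2$ edges and weights at most $2\ell/s$, such that $\|R_t-R_t(\chi,\omega)\|_2\le5\eta$ for all $t\ge s/\eta^2$.*

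*Proof.* We use an ordering of the kind introduced by Sekanina (1960). Take a depth-first tour $x_0,\dots,x_{2n-2}$ of a rooted spanning tree. List $x_0$, and then the deeper endpoint of each step $x_{2j-1}x_{2j}$. Each tree edge is traversed exactly once from odd to even depth, so every vertex is listed once.

Consecutive entries $v_i,v_{i+1}$ are at most three tour steps apart, and the tour uses each edge twice. Hence
$$\sum_i(f(v_i)-f(v_{i+1}))^2\le6f^\top Lf.$$
Cut the list into $N$ blocks with sizes between $\ell$ and $2\ell$, and let $\chi$ label them. If $\Pi$ averages over blocks, Cauchy–Schwarz gives
$$\|f-\Pi f\|_2^2\le25\ell^2f^\top Lf.\tag{8}$$

The Yosida approximation $L^{(s)}=(I-R_s)/s$ is a Laplacian with positive weights and degrees at most $1/s$. Thus $L_{\omega_0}=J^\top L^{(s)}J$ defines a connected network with degrees at most $2\ell/s$. Put $A=I+tL^{(s)}$. A scalar calculation on the eigenvalues of $L$ gives
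$$I\preceq A\preceq\frac{s+t}sI,\qquad A^{-1}=\frac{sI+tR_{s+t}}{s+t},\qquad\|A^{-1}-R_t\|_2\le\frac s{s+t}\le\eta.$$

Let $\|f\|_2=1$ and $u=A^{-1}f$. Then $v=R_t(\chi,\omega_0)f$ is the $A$-orthogonal projection of $u$ onto the block-constant functions. Using (8) on $R_{s+t}f$, we get
$$\|u-v\|_2\le\|u-\Pi u\|_A\le\sqrt{\frac{s+t}s}\Big(\frac s{s+t}+\frac{5\ell}{\sqrt{s+t}}\Big)\le2\eta.$$

By Batson et al. (2012), every weighted graph $\omega_0$ on $N$ vertices has a reweighted subgraph $\omega$ with $O(N/\eta^2)$ edges and $(1-\eta)L_{\omega_0}\preceq L_\omega\preceq L_{\omega_0}$. This does not increase degrees. It changes $R_t(\chi,\cdot)$ by at most $\eta/(1-\eta)\le2\eta$ in spectral norm. ∎

**Lemma C.2** (Borrowing points). *If the surjective labelings $\chi,\chi'$ differ at $p$ points, then*
$$n\|R_t(\chi,\omega)-R_t(\chi',\omega')\|\le6p+4t\sum_{a<b}|\omega_{ab}-\omega'_{ab}|.$$

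*Proof.* Let $\|f\|_\infty\le1$. Put $v=(D+tL_\omega)^{-1}J^\top f$, and define $v'$ likewise. The maximum principle gives $\|v'\|_\infty\le1$. We have
$$(D+tL_\omega)(v-v')=(J-J')^\top f-(D-D')v'-t(L_\omega-L_{\omega'})v'.$$
The right side has $\ell^1$ norm at most $4p+4t\sum_{a<b}|\omega_{ab}-\omega'_{ab}|$. The matrix $D(D+tL_\omega)^{-1}$ is nonnegative with column sums one. So the same bound holds for $\|D(v-v')\|_1=\|J(v-v')\|_1$. Finally, $\|(J-J')v'\|_1\le2p$. ∎

**Lemma C.3** (Fast wires). *Consider monotone embeddings indexed by $\beta\to\infty$. Suppose each class of $\chi'$ is connected by pairs whose rates tend to infinity. Suppose the total rate between classes $a$ and $b$ tends to $\omega'_{ab}<\infty$. Then $\tilde R_t\to R_t(\chi',\omega')$ for each $t>0$. If $\omega'$ is connected, the convergence is uniform over $t\ge1$.*

*Proof.* The vectors $u=\tilde R_tf$ are bounded and have bounded energy $\langle u,-\tilde Qu\rangle$. So every limit point is constant on classes. Sum the equation $(I-t\tilde Q)u=f$ over each class. Internal rates cancel, and the limiting equation identifies the limit as $R_t(\chi',\omega')f$.

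If $\omega'$ is connected, both operators tend to the averaging matrix as $t\to\infty$. The monotone functions $t\mapsto\langle f,\tilde R_tf\rangle$ then converge pointwise on the compact interval $[1,\infty]$ to a continuous limit. Such convergence is uniform, and polarization finishes the proof. ∎

Both layouts below prescribe at most $C\eta n\le n$ labeled *sites*, counted with multiplicity, and a *home* for each label. We put an arbitrary distinct data point on each site and give it that site's label. Every other point keeps its label and goes to the corresponding home. This defines $\chi'$, with $p\le C\eta n$.

### C.2 DIMENSIONS AT LEAST THREE

Apply Lemma C.1 with $s=25\ell^2/\eta^2$. Then $E\le C\eta n^{1-1/d}$.

We use Theorem 1.3 of Barrett & Hume (2023). For $d\ge3$, it gives every graph on $k$ vertices with maximum degree at most three a topological embedding in $\mathbb R^d$ of diameter at most $Ck^{1/(d-1)}$, in which disjoint cells (vertices or closed edges) are at least one apart.

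Replace each network node $a$ by a path with one vertex per incident edge, so that the network edges become a matching. Embed this graph and dilate by $10\sqrt d$. Replace each cell by the lattice points whose closed unit cubes meet it. These sets are connected in $\mathbb Z^d$, and disjoint cells give disjoint sets.

Let $Z_a$ be the set obtained from the path for $a$. For each network edge $ab$, take a shortest lattice path from $Z_a$ to $Z_b$ within that edge's set, and add its interior to $Z_a$. The sets $Z_a$ are now disjoint and connected, and $Z_a$ is adjacent to $Z_b$ whenever $\omega_{ab}>0$. Their total size is at most $CE^{d/(d-1)}\le C\eta n$.

Dilate the lattice by ten. Put sites labeled $a$ at unit spacing along a spanning tree of $Z_a$, and choose one lattice vertex of $Z_a$ as its home. For each network edge $ab$, choose one lattice edge from $Z_a$ to $Z_b$ and parametrize it by $[0,10]$. Put sites labeled $a$ at $1,2,3,4$, and sites labeled $b$ at $4+g,5+g,\dots,8+g$, where
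$$g=\sqrt{9/4-\beta^{-1}\log\omega_{ab}}.$$
Use the Gaussian kernel $K(x)=e^{\beta(9/4-x)}$.

For large $\beta$ we have $1<g<2$. The pair at $4$ and $4+g$ has rate exactly $\omega_{ab}$. All other pairs with different labels are at least two apart, so their rates tend to zero. Each class is connected by steps of length at most one, whose rates tend to infinity.

Lemma C.3 therefore applies with $\omega'=\omega$. With Lemmas C.1 and C.2, one sufficiently large $\beta$ gives $\|R_t-\tilde R_t\|\le C\eta$ for all $t\ge25\ell^2/\eta^4$.

### C.3 THE PLANE

Fix $t\ge25\ell^2/\eta^4$, and apply Lemma C.1 with $s=\eta^2t$. Put
$$\kappa=\frac2{\eta^6s\ell},\qquad m_{ab}=\big\lfloor\sqrt{\omega_{ab}/\kappa}\big\rfloor\le\eta^3\ell.$$
The layout has three parts.

- **Rows.** Label $a$ has sites $(i,2a)$ for the integers $0\le i\le3N(E+N)$.
- **Piles.** If the $j$th network edge is $ab$, put $m_{ab}$ sites labeled $a$ at $(3Nj,2a)$, and $m_{ab}$ sites labeled $b$ at $(3Nj,2b)$.
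- **Homes.** The home of $a$ is $(3N(E+a),2a)$.

The rows use at most $CN^3/\eta^2\le C\eta n$ sites. The piles use at most $2E\eta^3\ell\le C\eta n$.

Take $K(r^2)=\beta$ for $r\le1$, $K(r^2)=\kappa$ for $1<r\le2N$, and $K(r^2)=1/\beta$ for $r>2N$. This kernel is nonincreasing for large $\beta$, and Lemma C.3 applies with a limiting network $\omega'$.

The two piles of edge $ab$ contribute $\kappa m_{ab}^2$ to $\omega'_{ab}$. This is within $\kappa(2m_{ab}+1)$ of $\omega_{ab}$. Distinct pile or home columns are more than $2N$ apart, so every other contributing pair contains a row site. Each point has at most $5N^2$ row sites within distance $2N$. Therefore
$$\frac tn\sum_{a<b}|\omega_{ab}-\omega'_{ab}|\le\frac{t\kappa}n\,(n+N^2+5nN^2)\le\frac{14N^2}{\eta^8\ell}\le14\eta,$$
where the last step uses $N^2/\ell\le n^2/\ell^3\le\eta^9$. Lemmas C.1–C.3 give $\|R_t-\tilde R_t\|\le C\eta$ for large $\beta$. ∎
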